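# Harmonic Attention: The Sharp Price of Never Amplifying Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention is often credited with removing noise from tokens, and this has been offered as a reason why transformers transfer across domains. Existing guarantees assume a model for the clean tokens, and outside that model softmax attention can increase the error without bound. We determine what it costs to rule this out.

Consider tokens in dimension $d\ge3$ with standard Gaussian noise. Call a denoiser *safe* if its mean squared error is at most the noise energy $d$ for every clean token. In the worst case over all priors with signal-to-noise ratio at most $S\ge1$, the least excess Bayes risk of a safe denoiser is
$$d\,\operatorname{erf}\!\Big(\frac{\log_+(S/\sqrt d)}{2\sqrt d}\Big)\pm O(\sqrt d).$$
For $S$ between a large constant and $\sqrt d$, it is $Se^{-\Theta(d/S^2)}$ up to constant factors. The same quantity is the worst-case cost of making an arbitrary denoiser safe.

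We do not show that the optimal rule is efficiently computable. However, an explicit attention layer, built on the harmonic kernel of George's multiple shrinkage estimator, comes within $O(\sqrt d\log d)$ of the worst-case optimum for any number of keys. Its self-attention version lowers the expected error of every token of every input.

## 1 Introduction

Transformers transfer well from a labeled source domain to an unlabeled target domain. Xu et al. (2022), who introduced CDTrans, suggest that the reason is denoising: attention averages each token with similar tokens, and averaging removes noise. Their supplement argues this for well-separated Gaussian clusters with small noise.

In domain adaptation such a model cannot be trusted, and without it attention can add noise. Softmax cross-attention stays in the convex hull of its values, so its error is unbounded on distant inputs. Self-attention with logits $\lambda\langle x_i,x_j\rangle$, $\lambda\ge0$, has error of order $t^2$ on the clean tokens $te_1$ and $2te_1$ as $t\to\infty$.

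We therefore ask whether a denoiser can be harmless on *every* domain and still match the Bayes-optimal denoiser on the domain it was built for. In statistics this is a restricted Bayes problem in the sense of Hodges and Lehmann (1952), with exact minimaxity as the constraint. We find its worst-case value over all priors of bounded energy, for squared error and Gaussian noise of known variance in dimension $d\ge3$.

Normalize the noise energy to $d$ and bound the signal energy by $dS$. The price of safety, measured as excess Bayes risk, has three regimes as $d\to\infty$. Here $S_0$ is an absolute constant and $\lambda>0$ is fixed.

| Signal-to-noise ratio | Worst-case price of safety |
|---|---|
| $S_0\le S\le\sqrt d$ | $Se^{-\Theta(d/S^2)}$, up to constant factors |
| $S\gg\sqrt d$ and $\log S\ll\sqrt d$ | $(1+o(1))\sqrt{d/\pi}\,\log(S/\sqrt d)$ |
| $\log S\sim\lambda\sqrt d$ | $(1+o(1))\,d\operatorname{erf}(\lambda/2)$ |

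The paper makes three contributions in this noise model.

- **The price of safety.** We prove the upper and lower bounds in the table (Theorem 3). We also show that any measurable denoiser can be replaced by a safe one at this cost, pointwise over signals of energy at most $dS$ (Theorem 4). These upper bounds are existence results.
- **An explicit layer.** Harmonic cross-attention is safe by a theorem of George (1986a,b). We prove that it loses only $O(\sqrt d\log(dS))$ to the Bayes rule on any source domain of energy at most $dS$, whatever the number of keys (Theorem 2). Its worst-case loss is optimal, including the constant, when $d\to\infty$ and $\log S\gg\log d$.
- **Self-attention.** A leave-one-out version improves every token of every input in expectation. On separated clusters it matches the oracle cluster average up to a constant factor and a logarithmic term (Theorem 1).

## 2 Related Work

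### 2.1 Attention as a Denoiser

Smart et al. (2025) identify softmax attention with Bayes denoising when the context is clean. Smart et al. (2026) interpret stacked self-attention as empirical Bayes. Maulen-Soto et al. (2025), Li et al. (2026) and Gabet et al. (2026) analyze attention on Gaussian mixtures. These works evaluate attention under a distributional model, whereas our constraint applies to every input.

### 2.2 Minimax Shrinkage

Stein (1981) showed that $x+\nabla\log M(x)$ is minimax when $\sqrt M$ is superharmonic. George (1986a,b) mixed superharmonic kernels to shrink toward several targets. Harmonic attention is his estimator read as an attention layer, so neither its formula nor its safety is new. We add a comparison with the Bayes rule that does not depend on the number of targets, and a matching lower bound.

Lemma 3 is a standard type of aggregation bound (Leung and Barron, 2006). Shrinking toward targets computed from held-out data appears in Ignatiadis and Wager (2019).

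### 2.3 Bayes Rules under a Risk Constraint

Efron and Morris (1971), Berger (1982), Bickel (1983) and Marazzi (1985) study restricted Bayes problems, mainly for point masses and normal priors. This line of work relaxes the risk constraint to a differential inequality, or to a minimization of Fisher information through the identity of Brown (1971). Our upper bound starts from that relaxation, written as an obstacle problem. To our knowledge, the worst-case value over arbitrary priors was not known.

Our hard priors are Poisson codebooks near capacity. Such codebooks and their transition window are familiar in coding theory (Ingber et al., 2013; Anantharam and Baccelli, 2015).

## 3 Problem Definition

A token is $x=\theta+z\in\mathbb R^d$, with $d\ge3$ and $z\sim N(0,I_d)$. A denoiser is a measurable map $\delta:\mathbb R^d\to\mathbb R^d$, with risk $R(\theta,\delta)=E|\delta(\theta+z)-\theta|^2$. It is **safe** if $R(\theta,\delta)\le d$ for all $\theta\in\mathbb R^d$. This is the same as being minimax.

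A domain is a law $\nu$ for $\theta$. Let $\varphi_v$ be the density of $N(0,vI_d)$, and put $\varphi=\varphi_1$, $m=\nu*\varphi$ and $T=|z|^2$. Differentiating under the integral gives
$$\nabla\log m=-E[z\mid x],\qquad \Delta m/m=E[T-d\mid x].\tag{1}$$
The Bayes rule is therefore $\delta_\nu=x+\nabla\log m$. The regret of $\delta$ is
$$\operatorname{Reg}(\nu,\delta)=\int\big(R(\theta,\delta)-R(\theta,\delta_\nu)\big)\,d\nu=E|\delta(x)-\delta_\nu(x)|^2 .$$
For $S\ge1$, let $\mathcal B_S=\{\theta:|\theta|^2\le dS\}$. The **price of safety** is
$$\mathcal P(d,S)=\sup_{\nu(\mathcal B_S)=1}\ \inf_{\delta\text{ safe}}\operatorname{Reg}(\nu,\delta).$$

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. We write $\log_+=\max(\log,0)$ and
$$F_d(L)=d\operatorname{erf}\big(L/(2\sqrt d)\big),\qquad L\ge0.$$
This function is $\sqrt{d/\pi}$-Lipschitz and of order $\min(d,L\sqrt d)$.

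Let $p$ be the $\chi^2_{d+2}$ density. Its mode is $d$, and differentiation and Stirling's formula give
$$p'(t)=-\tfrac12(1-d/t)\,p(t),\qquad c/\sqrt d\le p(d)\le 1/(2\sqrt{\pi d}).\tag{2}$$
By the Berry–Esseen theorem, for all $y$ and all $L\ge0$,
$$d\int_{y-L}^{y+L}p\le F_d(L)+C\sqrt d,\qquad d\int_{d+2-L}^{d+2+L}p\ge F_d(L)-C\sqrt d.\tag{3}$$

## 4 The Proposed Method

Section 4.1 defines the cross-attention layer and recalls why it is safe. Section 4.2 builds self-attention from it.

### 4.1 Harmonic Cross-Attention

#### 4.1.1 Preliminary

Given keys $u_j$ with weights $\kappa_j$ and a kernel $k$, put $t_j=|x-u_j|^2$ and $b=-2k'/k$. Consider the layer
$$\delta(x)=x+\sum_j\frac{\kappa_jk(t_j)}{\sum_l\kappa_lk(t_l)}\;b(t_j)\,(u_j-x).\tag{4}$$
For $k(t)=e^{-t/2}$ we have $b=1$. Then (4) is softmax attention with logits $\langle x,u_j\rangle-|u_j|^2/2+\log\kappa_j$, which is the Bayes rule for the key distribution $\kappa$.

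**Harmonic attention** uses instead
$$k(t)=\int_0^1q^{d/2-2}e^{-tq/2}\,dq .$$
Substituting $v=1/q$ shows that $(2\pi)^{-d/2}k(|x|^2)=\int_1^\infty\varphi_v(x)\,dv$. For any probability measure $\kappa$, the layer can thus be written
$$\delta^{\rm H}_\kappa=x+\nabla\log M_\kappa,\qquad M_\kappa=\int_1^\infty\kappa*\varphi_v\,dv.$$

#### 4.1.2 Robustness to Arbitrary Inputs

**Lemma 1.** *The gate $b$ is decreasing and takes values in $(0,1)$. For $t>0$,*
$$tb(t)\le d-2,\qquad 1-b(t)\le (t-d+2)_+/t+\sqrt{2/t}.$$

*Proof.* The number $b(t)$ is the mean of $q$ under the density proportional to $q^{d/2-2}e^{-tq/2}$ on $(0,1)$. This gives the range and the monotonicity.

Integrating the derivative of $q^{d/2-1}e^{-tq/2}$ over $(0,1)$ gives $d-2-tb>0$. Doing the same for $(1-q)q^{d/2-1}e^{-tq/2}$ gives
$$(d-2)(1-b)=2b+tE[q(1-q)]\le2+tb(1-b).$$
Hence $t(1-b)^2\le2+(t-d+2)(1-b)$, which implies the last bound. ∎

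In particular, each step $b(t_j)(u_j-x)$ has length at most $\sqrt d$.

**Lemma 2** (Stein, 1981; George, 1986b). *For every $\kappa$ and $\theta$, $R(\theta,\delta^{\rm H}_\kappa)<d$.*

*Proof.* The heat equation gives $\Delta M_\kappa=-2\kappa*\varphi<0$. The field $\nabla\log M_\kappa$ is bounded by Lemma 1. The ratio $\Delta M_\kappa/M_\kappa$ is bounded because $\varphi_v\ge v^{-d/2}\varphi$ for $v\ge1$. Gaussian integration by parts now gives
$$R(\theta,\delta^{\rm H}_\kappa)=d+E\big[2\Delta M_\kappa/M_\kappa-|\nabla\log M_\kappa|^2\big]<d.\qquad∎$$

### 4.2 Center-Aware Self-Attention

Let $x_i=\theta_i+z_i$ for $i\in[n]$, with $n\ge2$, arbitrary $\theta_i$ and independent noises. To denoise token $i$, first remove it from the sequence. For every $j\ne i$ and $1\le K\le n-1$, average the $K$ remaining tokens nearest to $x_j$, counting $x_j$ itself. This is the averaging step studied by Xu et al. (2022).

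Use these $(n-1)^2$ averages as equally weighted keys, and let $\hat\theta_i$ be the output of harmonic attention on the query $x_i$. Processing the sequence takes $O(n^3d)$ arithmetic operations and $O(n^3)$ evaluations of $k$ and $b$.

## 5 Analysis

We begin with clustered tokens, then treat arbitrary source domains, and finally optimize over all safe denoisers.

### 5.1 Analysis I: Clustered Tokens

**Lemma 3.** *If $\kappa$ is uniform on $u_1,\dots,u_J$, then for every $\theta$,*
$$R(\theta,\delta^{\rm H}_\kappa)\le C\big(\min_j|\theta-u_j|^2+\log(Jd)\big).$$

*Proof.* Put $D_j=|\theta-u_j|^2$, $\tau=\log(Jd)$ and $D=\min_jD_j+\tau$. By Lemma 2 we may assume $D\le c_0d$ for a small constant $c_0$. With probability at least $1-d^{-2}$,
$$|T-d|\le C\sqrt{d\tau},\qquad |t_j-T-D_j|\le D_j/2+C\tau\quad\text{for all }j.$$
The output is a convex combination of the points $y_j=x+b(t_j)(u_j-x)$, and $|y_j-\theta|\le|z|+\sqrt d$. By Cauchy–Schwarz, the exceptional event contributes at most $C$ to the risk.

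On the good event, let $t_*=\min_jt_j$ and $t^+=t_*+4D$. Then $|t^+-d|\le C\sqrt{dD}$. Lemma 1 gives
$$1-b(t)\le C\sqrt{D/d}\le1/2\qquad\text{for }t\le t^+.$$
Thus $k(t^+)/k(t_*)\le e^{-D}\le1/(Jd)$, and the keys with $t_j>t^+$ have total weight at most $1/d$.

Every other key has $D_j\le CD$, so
$$|y_j-\theta|\le\sqrt{D_j}+(1-b(t_j))|z|\le C\sqrt D.$$
Convexity of the squared norm finishes the proof. ∎

**Theorem 1.** *Let $n_i$ be the number of tokens with mean $\theta_i$, and let $\tau=\log(nd)$. For every configuration of means and every $i$,*
$$E|\hat\theta_i-\theta_i|^2<d\qquad\text{and}\qquad E|\hat\theta_i-\theta_i|^2\le C\big(d/n_i+\sqrt{d\tau}\big).$$
*There is an absolute constant $C_0$ such that, if every $\theta_l\ne\theta_i$ satisfies $|\theta_l-\theta_i|^2\ge C_0\sqrt{d\tau}$, the error is at most $C(d/n_i+\tau)$.*

For comparison, an oracle that averages the true cluster has error $d/n_i$.

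*Proof.* The keys are independent of $z_i$. Conditioning on them, Lemma 2 gives the first claim. It also gives the others when $n_i=1$ or $\tau\ge d$.

Otherwise fix $j\ne i$ with $\theta_j=\theta_i$, and take $K=n_i-1$. With probability at least $1-1/d$, all distinct $l,l'\ne i$ satisfy
$$\big||z_l|^2-d\big|+|z_l\cdot z_{l'}|\le C\sqrt{d\tau},\qquad |(\theta_l-\theta_j)\cdot(z_l-z_j)|\le C\sqrt\tau\,|\theta_l-\theta_j|.$$
On this event, the $K$ remaining tokens with mean $\theta_i$ lie within squared distance $2d+C\sqrt{d\tau}$ of $x_j$. Every $l\ne i,j$ also satisfies
$$|x_l-x_j|^2\ge2d+\tfrac12|\theta_l-\theta_i|^2-C\sqrt{d\tau}.$$
So each of the $K$ nearest neighbors has $|\theta_l-\theta_i|^2\le C\sqrt{d\tau}$. The average of their noises has squared norm at most $d/K+C\sqrt{d\tau}$. Applying Lemma 3 to this key gives the second bound.

Under the separation condition, the neighbors are exactly the remaining members of the cluster. Their average has mean squared error $d/K$, and Lemma 3 gives the third bound. In both cases the exceptional event contributes at most $1$, by Lemma 2. ∎

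### 5.2 Analysis II: Arbitrary Source Domains

Lemma 3 says nothing when there are exponentially many keys. The next lemma instead bounds the regret by the range of a log density ratio. Expectations are over $x=\theta+z$ with $\theta\sim\nu$.

We use the Sobolev chain rule: if $g\in H^1_{\rm loc}$ and $H$ is a primitive of a bounded Borel function $h$, then $\nabla H(g)=h(g)\nabla g$ almost everywhere.

**Lemma 4.** *Let $M=e^gm$ with $g\in H^1_{\rm loc}$. Suppose that every bounded, compactly supported Borel function $h\ge0$ satisfies $E[h(g)|\nabla g|^2]<\infty$ and*
$$E[h(g)\,\nabla g\cdot\nabla\log M]\le0.\tag{5}$$
*Then for every such $h$ and any primitive $H$ of $h$,*
$$E[h(g)|\nabla g|^2]\le E[(T-d)H(g)].\tag{6}$$
*Moreover, for all $a\in\mathbb R$ and $L\ge0$,*
$$\operatorname{Reg}(\nu,\,x+\nabla\log M)\le F_d(L)+C\sqrt d+\sqrt{2d}\,\big\|\operatorname{dist}(g,[a,a+L])\big\|_2.\tag{7}$$

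*Proof.* The regret equals $E|\nabla g|^2$. By (1), condition (5) says that
$$E[h(g)|\nabla g|^2]\le E[h(g)\,z\cdot\nabla g].$$
Gaussian integration by parts on the right gives (6). Cauchy–Schwarz gives instead
$$E[h(g)|\nabla g|^2]\le E[T\,h(g)]=d\,\tilde Eh(g).\tag{8}$$
Here $\tilde P$ is the law reweighted by $T/d$, under which $T$ has density $p$.

*Levels outside the interval.* Apply (6) to the indicator of $[-N,N]\setminus[a,a+L]$, choosing $H=0$ on $[a,a+L]$. Then $|H(g)|\le\operatorname{dist}(g,[a,a+L])$, and $\|T-d\|_2=\sqrt{2d}$. Letting $N\to\infty$ bounds the contribution of these levels by the last term of (7).

*Levels inside the interval.* The right side of (6) equals $\int h(\ell)A(\ell)\,d\ell$, where
$$A(\ell)=E[(T-d)\mathbf 1_{g>\ell}]=d\,\tilde E[(1-d/T)\mathbf 1_{g>\ell}].$$
If $L=0$, these levels contribute nothing, so let $L>0$. Define $y(\ell)\in[0,\infty]$ by $\tilde P(T>y(\ell))=\tilde P(g>\ell)$. Since $1-d/T$ increases with $T$, its integral over events of a given probability is largest on an upper tail of $T$. By (2),
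$$A(\ell)\le d\int_{y(\ell)}^\infty(1-d/t)p(t)\,dt=2d\,p(y(\ell)).$$

Choose $\gamma>0$ so that the interval $\{p>\gamma\}$ has length $2L$. Put
$$\alpha(\ell)=\big(1-\gamma/p(y(\ell))\big)_+$$
if $\ell\in[a,a+L]$ is not an atom of the law of $g$, and put $\alpha(\ell)=0$ otherwise. We apply (8) to $\alpha$ and (6) to $\mathbf 1_{[a,a+L]}-\alpha$.

By the probability integral transform, the $\tilde P$-law of $y(g)$ restricted to non-atoms is dominated by $p(t)\,dt$. So the first part contributes at most $d\int(p-\gamma)_+$. There are countably many atoms, so $(1-\alpha)A\le2d\gamma$ almost everywhere on the interval. The second part therefore contributes at most $2d\gamma L$.

The two bounds add up to $d\int_{\{p>\gamma\}}p$, which is at most $F_d(L)+C\sqrt d$ by (3). ∎

In the next theorem the target domain $\nu$ may differ from the source $\kappa$ by a Gaussian blur and a reweighting. The layer knows neither.

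**Theorem 2.** *Let $\kappa$ be any probability measure. Let $\nu$ be a domain on $\mathcal B_S$ with $\nu\le e^B\,\kappa*N(0,sI_d)$ for some $B,s\ge0$. Then*
$$\operatorname{Reg}(\nu,\delta^{\rm H}_\kappa)\le F_d\big(B+\log(S\sqrt d)\big)+C\sqrt d.$$
*In particular, this holds with $B=0$ when $\nu=\kappa$.*

*Proof.* Put $M=M_\kappa$ and $g=\log(M/m)$. The hypothesis gives
$$M\ge e^{-B}\int_1^\infty\nu*\varphi_v\,dv.\tag{9}$$
Since $\nu$ has compact support, the smooth function $g$ tends to $+\infty$ at infinity.

For $h$ as in Lemma 4, let $\Psi(t)=\int_t^\infty h(\ell)e^{-\ell}d\ell$. Both $h(g)$ and $\Psi(g)$ have compact support, and
$$E[h(g)\nabla g\cdot\nabla\log M]=-\int\nabla\Psi(g)\cdot\nabla M=\int\Psi(g)\,\Delta M\le0.$$
So Lemma 4 applies, and it remains to locate $g$.

*Lower tail.* Let $\epsilon=d^{-1/2}$. For $1\le v\le1+\epsilon$,
$$\log\frac{\varphi_v(z)}{\varphi(z)}=\frac{T-d}2\Big(1-\frac1v\Big)-\frac d2\Big(\log v-1+\frac1v\Big)\ge-\frac\epsilon2|T-d|-\frac14.$$
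Also $(\nu*\varphi_v)/m=E[\varphi_v(z)/\varphi(z)\mid x]$. By (9) and Jensen's inequality,
$$g\ge-B-\tfrac12\log d-\tfrac14-\tfrac\epsilon2E\big[|T-d|\,\big|\,x\big].$$
Hence $\|(a-g)_+\|_2\le C$ for $a=-B-\frac12\log d$.

*Upper tail.* Among balls of radius $r$, the centered one has the largest Gaussian measure. Therefore
$$\int_{|x|\le r}M\le\int_0^\infty P(vT\le r^2)\,dv=\frac{r^2}{d-2}.$$
Let $\omega=\min\{1,(dS/|x|^2)^2\}$. Integrating over its level sets gives $\int M\omega\le2dS/(d-2)$. So $Y=e^g\omega/S$ has mean at most $6$, and
$$g=\log S+\log Y+2\log_+\big(|x|^2/(dS)\big).$$
Since $E|x|^2\le2dS$ and $(\log_+t)^2\le t$, we get $\|(g-\log S)_+\|_2\le C$.

Now apply (7) to the interval $[a,\log S]$. ∎

### 5.3 Analysis III: All Safe Denoisers

We first construct a safe denoiser for each domain, and then construct domains on which no safe denoiser does substantially better.

**Lemma 5.** *For every domain $\nu$ on $\mathcal B_S$ there is a safe denoiser whose regret is at most each of the following:*

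1. $F_d\big(\log_+(S/\sqrt d)\big)+C\sqrt d$;
2. $\sqrt{d/\pi}\int\log_+\big(|\theta|^2/d^{3/2}\big)\,d\nu+C\sqrt d$;
3. $CSe^{-cd/S^2}$.

*Proof.* Let $\dot H^1=\{v\in L^{2d/(d-2)}:\nabla v\in L^2\}$, a Hilbert space with norm $\|\nabla v\|_{L^2}$. Its elements satisfy Hardy's inequality
$$\int \frac{v^2}{|x|^2}\le\frac4{(d-2)^2}\int|\nabla v|^2.$$
The function $f=\sqrt m$ is smooth and positive, and it decays rapidly together with its derivatives. Let $U$ be the element of least norm in the closed convex set $\{v\in\dot H^1:v\ge f\}$. Perturbing $U$ by a small multiple of $v\in\dot H^1$ shows that
$$\int\nabla U\cdot\nabla v\ge0\ \text{ if }v\ge0,\qquad \int\nabla U\cdot\nabla v=0\ \text{ if }|v|\le K(U-f)\text{ for some }K<\infty.\tag{10}$$
Set $M=U^2$, $g=\log(M/m)\ge0$ and $\delta=x+2\nabla U/U$. Since $U\ge f$, we have $g\in H^1_{\rm loc}$ and $f\nabla g=2(f/U)\nabla U-2\nabla f\in L^2$.

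*Step 1: safety.* For smooth $\xi$ there is the pointwise identity
$$|\nabla\xi-\xi\nabla U/U|^2=|\nabla\xi|^2-\nabla U\cdot\nabla(\xi^2/U).\tag{11}$$
For compactly supported $\xi$, (10) then gives
$$\int|\nabla\xi-\xi\nabla U/U|^2\le\int|\nabla\xi|^2.$$
Cutoffs and Fatou's lemma extend this to $\xi=\sqrt{\varphi(\cdot-\theta)}$. For this $\xi$, the two sides are $R(\theta,\delta)/4$ and $d/4$.

*Step 2: condition (5).* For bounded Borel $h\ge0$, put $\Psi(t)=\int_0^th(\ell)e^{-\ell}d\ell$ and $v=U\Psi(g)$. Then
$$0\le v\le2\|h\|_\infty(U-f),\qquad \nabla v=\Psi(g)\nabla U+h(g)\frac{f^2}U\nabla g\in L^2.$$
By (10),
$$0=\int\nabla U\cdot\nabla\big(U\Psi(g)\big)=\int\Psi(g)|\nabla U|^2+\tfrac12E[h(g)\nabla g\cdot\nabla\log M].\tag{12}$$
This proves (5), so Lemma 4 applies.

*Step 3: bounds 1 and 2.* Let $\chi=\min(g,1)$. Both $\chi$ and $\chi^2$ have the form $\Psi(g)$ from Step 2. Moreover,
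$$|\nabla(U\chi)|^2=\nabla U\cdot\nabla(U\chi^2)+U^2|\nabla\chi|^2.$$
By (12) and then (6),
$$\int|\nabla(U\chi)|^2=\int U^2|\nabla\chi|^2\le e\,E[\mathbf 1_{g\le1}|\nabla g|^2]\le e\sqrt{2d}.$$
Hardy's inequality now shows that $Y=e^g\mathbf 1_{g\ge1}\,d^{3/2}/|x|^2$ has mean at most $C$. Therefore
$$0\le g\le1+\log_+Y+\log_+\big(|x|^2/d^{3/2}\big),\qquad\|\log_+Y\|_2\le C.\tag{13}$$

Let $L=\log_+(S/\sqrt d)$. The last logarithm in the bound on $g$ is at most $L+\log_+(|x|^2/(dS))$. Hence $\|\operatorname{dist}(g,[0,L])\|_2\le C$, and (7) gives bound 1.

The same logarithm is also at most $\log_+(|\theta|^2/d^{3/2})+\log(2+2T/d)$. By (6) and monotone convergence, the regret is at most $E[(T-d)_+g]$. The variable $T$ is independent of $\theta$, and (2) gives
$$E(T-d)_+=2d\,p(d)\le\sqrt{d/\pi}.$$
Applying Cauchy–Schwarz to the other terms in (13) gives bound 2.

*Step 4: bound 3.* Let $V=U-f$. Equation (12) with $h=1$ gives $\int\nabla U\cdot\nabla(f^2/U)=\int|\nabla U|^2$. Equation (10) gives $\int\nabla U\cdot\nabla V=0$. Using (11) with $\xi=f$, we obtain
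$$\tfrac14\operatorname{Reg}(\nu,\delta)=\int|\nabla f|^2-\int|\nabla U|^2=\int|\nabla V|^2=\int V\Delta f.$$
Since $V\ge0$, Cauchy–Schwarz and Hardy's inequality imply
$$\operatorname{Reg}(\nu,\delta)\le(d-2)^{-2}\,E\big[|x|^2(4\Delta f/f)_+^2\big].$$

Put $t=1/(4S)$ and $\Xi=2(T-d)-2t\,x\cdot z+t^2|x|^2$. By (1),
$$4\Delta f/f=2E[T-d\mid x]-\big|E[z\mid x]\big|^2\le E[\Xi\mid x].$$
Given $\theta\in\mathcal B_S$, the mean of $\Xi$ is at most $-3d/(8S)$. Its deviation from that mean is
$$(2-2t+t^2)(T-d)-2t(1-t)\,\theta\cdot z,\qquad\text{where }t|\theta|\le\sqrt d/4.$$
Hence $\|\Xi_+\|_8\le C\sqrt d$ and $P(\Xi>0)\le2e^{-cd/S^2}$. Jensen's and Hölder's inequalities give
$$\operatorname{Reg}(\nu,\delta)\le(d-2)^{-2}\,\big\||x|\big\|_8^2\,\|\Xi_+\|_8^2\,P(\Xi>0)^{1/2}\le CSe^{-cd/S^2}.\qquad∎$$

For the lower bound, the source is a dense random codebook. A safe denoiser must also work on a continuous domain occupying the same region, and this prevents it from trusting the nearest codeword.

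**Lemma 6.** *Fix $\lambda,\Lambda>0$ and put $\beta=S/(S+2)$. Let $\{\zeta_j\}$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$, and set $w_j=\varphi(\zeta_j)/\lambda$ and $W=\sum_jw_j$. Independently, let $T'\sim\chi^2_{d+2}$ and $w=\lambda^{-1}(2\pi)^{-d/2}e^{-T'/2}$. Then*
$$\mathcal P(d,S)\ge\beta d\,E\Big[\frac w{w+W}-\frac w{w+W+\Lambda}\Big]-\frac{2\Lambda d}S-de^{-cd}.\tag{14}$$

*Proof.* For a finite measure $\mu$, let $r(\mu)=\inf_\delta\int R(\theta,\delta)\,d\mu$, with the infimum over all denoisers. Equation (1) gives Brown's identity
$$r(\mu)=d\,\mu(\mathbb R^d)-\mathcal I(\mu*\varphi),\qquad\mathcal I(M)=\int|\nabla M|^2/M.$$

Let $\rho=\varphi_{S/2}$, and let $\{u_j\}$ be a Poisson process of intensity $\lambda\beta^{-d/2}$. Let $\mu$ put mass $\beta^{d/2}\rho(u_j)/\lambda$ at $u_j$, so that $E\mu=\rho$. Write $M_\Lambda=(\mu+\Lambda\rho)*\varphi$.

For each realization of $\mu$, every safe $\delta$ satisfies
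$$r(\mu+\Lambda\rho)\le\int_{\mathcal B_S}R(\theta,\delta)\,d\mu+d\,\mu(\mathcal B_S^c)+\Lambda d.$$
By the definition of $\mathcal P$, the infimum of this integral over safe $\delta$ is at most $r(\mu)+\mathcal P(d,S)\mu(\mathcal B_S)$. Also $\rho(\mathcal B_S^c)=P(T>2d)\le e^{-cd}$. Taking expectations gives
$$\mathcal P(d,S)\ge E\,\mathcal I(M_0)-E\,\mathcal I(M_\Lambda)-de^{-cd}.\tag{15}$$

Fix $x$ and put $\bar m=\rho*\varphi$. The points $\zeta_j=(u_j-\beta x)/\sqrt\beta$ form a Poisson process of intensity $\lambda$, and
$$\rho(u_j)\varphi(x-u_j)=\bar m(x)\,\beta^{-d/2}\varphi(\zeta_j).$$
With $Z=\sum_jw_j\zeta_j$, it follows that
$$M_\Lambda=\bar m\,(W+\Lambda),\qquad\nabla M_\Lambda=\bar m\,\big[\sqrt\beta\,Z-(1-\beta)(W+\Lambda)x\big].$$
We have $EW=1$, $EZ=0$ and $\int|x|^2\bar m=d/(1-\beta)$. Hence
$$E\,\mathcal I(M_\Lambda)=\beta\,E\frac{|Z|^2}{W+\Lambda}+(1-\beta)(1+\Lambda)d.$$

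Given their norms, the $\zeta_j$ have independent uniform directions, so the cross terms in $|Z|^2$ vanish. The Mecke formula says that the expectation of a sum over Poisson points equals an integral, against the intensity, over one added point. It gives
$$E\frac{|Z|^2}{W+\Lambda}=E\sum_j\frac{w_j^2|\zeta_j|^2}{W+\Lambda}=d\,E\frac w{w+W+\Lambda}.$$
These identities also hold at $\Lambda=0$. Substitute them into (15) and use $1-\beta\le2/S$. ∎

**Theorem 3 (the price of safety).** *For all $d\ge3$ and $S\ge1$,*
$$\left|\,\mathcal P(d,S)-d\operatorname{erf}\!\Big(\frac{\log_+(S/\sqrt d)}{2\sqrt d}\Big)\right|\le C\sqrt d\qquad\text{and}\qquad\mathcal P(d,S)\le CSe^{-cd/S^2}.$$
*There is also an absolute constant $S_0$ such that*
$$\mathcal P(d,S)\ge cSe^{-Cd/S^2}\qquad\text{whenever }S_0\le S\le\sqrt d.$$

*Proof.* Both upper bounds follow from Lemma 5. For the lower bounds we make two choices of $\lambda$ and $\Lambda$ in Lemma 6.

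*High signal-to-noise ratio.* The first lower bound is trivial for $S\le\sqrt d$. Otherwise put $L=\log(S/\sqrt d)$ and $\Lambda=e^L$, and choose $\lambda$ so that
$$\log w=(L+d+2-T')/2.$$
In the expectation in (14), apply Jensen's inequality in $W$ to the first fraction and drop $W$ from the second. If $\varepsilon$ is an independent standard logistic variable, the resulting lower bound is
$$E\Big[\frac w{w+1}-\frac w{w+e^L}\Big]=P(0\le\log w+\varepsilon<L)=P\big(|T'-(d+2)-2\varepsilon|\le L\big).$$
By (2), the shift by $2\varepsilon$ changes this probability by at most $C/\sqrt d$. By (3), the probability is therefore at least $F_d(L)/d-C/\sqrt d$. Finally, $2\Lambda d/S=2\sqrt d$ and $(1-\beta)d\le2\sqrt d$. So (14) gives $\mathcal P(d,S)\ge F_d(L)-C\sqrt d$.

*Low signal-to-noise ratio.* Let $A\ge1$ be a constant chosen below, and suppose $A\le S\le\sqrt d$. Put
$$\eta=A/S,\qquad y=d(1+\eta),\qquad\Lambda=P(T'\ge y).$$
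Choose $\lambda$ so that $w=\Lambda e^{(y-T')/2}$. Since $P(\chi^2_2\ge t)=\min(1,e^{-t/2})$,
$$E\sum_j\min(w_j/\Lambda,1)=\Lambda^{-1}E\min\big(1,e^{(\chi^2_d-y)/2}\big)=\Lambda^{-1}P(T'\ge y)=1.$$
The Laplace functional of the Poisson process gives $Ee^{-W/\Lambda}\ge e^{-1}$. Hence $P(W\le2\Lambda)\ge e^{-1}-e^{-2}$.

By (2), $(\log p)'\le-\eta/4$ on $[y,\infty)$. Thus
$$P(y\le T'\le y+2)\ge(1-e^{-\eta/2})\Lambda\ge\eta\Lambda/4.$$
The integrand in (14) is nonnegative. On the intersection of these two independent events it is at least $1/(12e)$. Since $\beta\ge1/3$, a sufficiently large absolute constant $A$ gives
$$\mathcal P(d,S)\ge\Lambda d/S-de^{-cd}.$$

Equation (2) also gives $p(t)\ge p(d)e^{-(t-d)^2/(4d)}$ for $t\ge d$. Integrating over $[y,y+\sqrt d]$ yields $\Lambda\ge ce^{-A^2d/S^2}$. Since $d/S\ge S$, the main term is at least $cSe^{-A^2d/S^2}$. If $S_0\ge A$ is large enough and $S\ge S_0$, then $d\ge S_0^2$ and $de^{-cd}$ is at most half of that term. ∎

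Theorems 2 and 3 show that harmonic attention has regret at most $\mathcal P(d,S)+C\sqrt d\log d$ on every source domain in $\mathcal B_S$. When $d\to\infty$ and $\log S/\log d\to\infty$, its worst-case regret is therefore $(1+o(1))\mathcal P(d,S)$.

The last theorem removes the prior from the statement.

**Theorem 4 (every denoiser can be made safe).** *Let $d\ge3$, and let $\delta_0$ be any denoiser.*

*(a) For each $S\ge1$ there is a safe $\delta$ with $R(\theta,\delta)\le R(\theta,\delta_0)+\mathcal P(d,S)$ for all $\theta\in\mathcal B_S$. No smaller constant works for every $\delta_0$.*

*(b) There is a single safe $\delta$ such that, for all $\theta\in\mathbb R^d$,*
$$R(\theta,\delta)\le R(\theta,\delta_0)+\sqrt{d/\pi}\,\log_+\big(|\theta|^2/d^{3/2}\big)+C\sqrt d.$$

*Proof.* View denoisers as elements of $L^2(\varphi;\mathbb R^d)$. Each map $R(\theta,\cdot)$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous. Since $R(0,\delta)=\|\delta\|^2$, the set $\mathcal D$ of safe denoisers is convex and weakly compact.

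Let $a(\theta)$ be the allowance in (a) or (b). By compactness, it suffices to satisfy the required inequality at finitely many points $\theta_i$, and we may assume each $R(\theta_i,\delta_0)$ is finite. Sion's minimax theorem gives
$$\min_{\delta\in\mathcal D}\max_i\big[R(\theta_i,\delta)-R(\theta_i,\delta_0)-a(\theta_i)\big]=\max_\nu\min_{\delta\in\mathcal D}\int\big[R(\theta,\delta)-R(\theta,\delta_0)-a(\theta)\big]d\nu,$$
where $\nu$ ranges over the laws on these points.

Replacing $\delta_0$ by the Bayes rule $\delta_\nu$ can only increase the inner expression. The result is at most zero, by the definition of $\mathcal P$ in (a) and by bound 2 of Lemma 5 in (b).

For the optimality claim in (a), take $\delta_0=\delta_\nu$ and integrate against $\nu$. ∎

A sequence of $n$ tokens is one vector in dimension $nd$. Theorem 4 thus also applies to any sequence-to-sequence denoiser, such as a trained transformer or an empirical Bayes estimator, with safety measured by the total error.

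## 6 Conclusion

For Gaussian noise of known variance in dimension $d\ge3$, we determined the worst-case cost of never increasing the expected squared error. The cost is exponentially small in $d$ at bounded signal-to-noise ratio, reaches order $\sqrt d$ at $S\asymp\sqrt d$, and then follows an error-function law. Changing the attention kernel attains this cost up to $O(\sqrt d\log d)$, for any number of keys.

These results concern explicit layers and the existence of optimal rules. They do not analyze the training of CDTrans or its classification accuracy. It remains open whether an efficient layer attains the optimal price when $S$ is polynomial in $d$, and how the law changes when the noise level is unknown.
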